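# The additive cost of forbidding preemption on $m$ machines with one resource

Claude

*Autonomous unpublished manuscript*

**Abstract:** Independent activities share one renewable resource and a fixed number $m\ge3$ of identical machines. The antichain linear program gives their optimal preemptive makespan $Z^*$. Take the longest processing time as time unit, and let $\alpha=(m-2)/(2m-3)$. A non-preemptive schedule of makespan $Z^*+O((Z^*)^\alpha)$ is built in polynomial time. The exponent is best possible in two senses. Some instances admit no non-preemptive schedule shorter than $Z^*+(Z^*)^{\alpha-o(1)}$. Moreover, unless P = NP, no polynomial algorithm achieves a smaller exponent, even when its error is measured from the non-preemptive optimum. In particular, the exact exponent for three machines is $1/3$.

**Keywords:** Scheduling, Resource Constraint, Preemption, Linear Programming, Additive Approximation.

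## 1 Introduction

We consider the Resource Constrained Project Scheduling Problem (RCPSP) with one renewable resource, $m$ identical machines and no precedence constraints. Each activity occupies one machine and a given amount of the resource, and the makespan is to be minimized. Without preemption, this classical problem is strongly NP-hard already for $m=3$ [7].

The linear relaxation of Mingozzi et al. [14] has one variable for each set of activities that may run together, called a valid antichain. Damay, Quilliot and Sanlaville [3] characterized the solutions of this program that are schedules, and designed heuristics that turn other solutions into schedules. Their results are markedly weaker without preemption, because the antichains containing an activity must then be consecutive. We ask how much consecutiveness costs, and how well an efficient algorithm can cope with it. Our setting isolates this question, since the program gives exactly the preemptive optimum $Z^*$.

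Take the longest processing time $p_{\max}$ as time unit, and let $C^*$ be the non-preemptive optimum. The fully polynomial scheme of Jansen, Maack and Rau [10] guarantees $(1+\varepsilon)C^*+O(\varepsilon^{-1}\log\varepsilon^{-1})$, that is, an additive error $O(\sqrt{C^*\log C^*})$. The same square root appears in strip packing [12, 16]. It comes from rounding to $k$ antichains, which costs about $C^*/k$, and then losing one time unit per antichain. Jansen and Rau [11] obtain $(1+\varepsilon)C^*+1$, but not in time polynomial in $1/\varepsilon$. The lower bounds known to us are inherited from bin packing. There the additive gap and the additive hardness were recently shown to be unbounded [15], even with three items per bin [4], but they are at most logarithmic [8].

We show that, for each fixed $m\ge3$, the gap of the linear program and the best polynomial-time error (if P ≠ NP) have the same exponent
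$$\alpha=\frac{m-2}{2m-3}\qquad\Big(\tfrac13,\ \tfrac25,\ \tfrac37,\ \dots\ \text{ for } m=3,4,5,\dots\Big).$$
The algorithm orders the antichains so that passing from one to the next costs much less than one time unit on average. The lower bounds use $m$ nearly equal processing times. The machines then drift slowly out of step, and can exchange resource cheaply only at the rare moments when two of them are in step. This limits the number of antichains, up to interchangeable activities, on which a good schedule can rely.

Section 2 gives the model and states the results. Section 3 presents the algorithm. Section 4 builds one family of instances that proves both lower bounds, and some remarks conclude the paper.

## 2 The antichain model and its gap

### 2.1 Notations and definitions

There are $n$ activities and a resource of integer capacity $R$. Activity $j$ has a rational processing time $p_j>0$ and an integer requirement $r_j\in[0,R]$. A set $a$ of activities is a *valid antichain* if $|a|\le m$ and $\sum_{j\in a}r_j\le R$. Let $\mathcal A$ be the set of valid antichains. In a schedule, the activities in process at any time form a valid antichain. In a non-preemptive schedule, each activity is processed during a single half-open interval.

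Unless stated otherwise, $m\ge3$ is fixed. Constants in $O(\cdot)$ and degrees of polynomials may depend on $m$.

### 2.2 Antichain formulation and main results

The program of [14, 3] is
$$(\mathcal P):\quad \min\sum_{a\in\mathcal A}z_a,\qquad \sum_{a\ni j}z_a\ge p_j\ \ (1\le j\le n),\qquad \mathbf z\ge0 .$$
Since there are no precedence constraints, its value $Z^*$ is the optimal makespan when preemption is allowed at arbitrary times. With the area bound $T=\frac1R\sum_jr_jp_j$, we have $T\le Z^*\le C^*$.

In the following statements, $m\ge3$ is fixed, $\alpha=(m-2)/(2m-3)$ and $p_{\max}=1$.

**Theorem 2.1 (Reconstruction Theorem)** *A non-preemptive schedule of makespan at most $Z^*+O((Z^*)^\alpha)$ can be computed in polynomial time.*

**Theorem 2.2 (Gap Theorem)** *There are instances with $Z^*$ arbitrarily large and*
$$C^*\ge Z^*+(Z^*)^\alpha\,e^{-O(\sqrt{\log Z^*})}.$$

**Theorem 2.3 (Hardness Theorem)** *For every $\eta\in(0,\alpha)$, it is strongly NP-hard to distinguish instances with $C^*=T$ from instances with $C^*>T+T^{\alpha-\eta}$. This remains true when $T$ is required to exceed any given constant.*

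The instances of Theorems 2.2 and 2.3 have only $m$ distinct processing times. All their requirements exceed $R/(m+1)$, so the machine constraint is redundant for them.

**Corollary 2.4** *For every $\varepsilon>0$, the schedule of Theorem 2.1 has makespan at most $(1+\varepsilon)C^*+O(\varepsilon^{-(m-2)/(m-1)})$. Unless P = NP, no algorithm polynomial in the input size and in $1/\varepsilon$ guarantees $(1+\varepsilon)C^*+O(\varepsilon^{-\beta})$ with $0\le\beta<(m-2)/(m-1)$. When $m$ is part of the input, this impossibility holds for every $\beta<1$.*

**Proof.** We have $\alpha/(1-\alpha)=(m-2)/(m-1)$, so the first claim follows from Young's inequality. For the second, run the supposed algorithm with $1/\varepsilon$ an integer of order $T^{1/(1+\beta)}$. This takes polynomial time, as $T\le n$. If $C^*=T$, the makespan is $T+O(T^{\beta/(1+\beta)})$. Since $\beta/(1+\beta)<\alpha$, this separates the two cases of Theorem 2.3 for small $\eta$. For the last claim, choose $m$ large. ■

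Thus the exponent of $1/\varepsilon$ in the additive term of [10] is optimal for variable $m$ if P ≠ NP, while it can be lowered for every fixed $m$.

## 3 Building of non-preemptive schedules

In this section $p_{\max}=1$ and $r_1\ge\dots\ge r_n$. Put $r_{n+1}=0$ and $P_x=p_1+\dots+p_x$. Note that $1\le P_n\le mZ^*$.

An antichain is written as a vector $a\in\{1,\dots,n+1\}^m$: its activities are listed in increasing order, and the list is completed with $n+1$. Coordinate $i$ is read as a reservation of $r_{a_i}$ resource units for machine $i$. Any activity $j\ge a_i$ fits in this reservation. Let $N_a(x)=|\{i:a_i\le x\}|$.

### 3.1 Reducing the number of antichains

This step is the linear grouping of [6], written with cumulated rows as in [5].

**Proposition 3.1** *Let $1\le k\le n$ be an integer and $h=P_n/k$. One can compute in polynomial time at most $k$ valid antichains, pairwise incomparable for the coordinatewise order, and durations $z_a>0$ of sum at most $Z^*$, such that*
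$$\sum_az_aN_a(x)\ge P_x-h\qquad(1\le x\le n).\tag{1}$$

**Proof.** For $l=1,\dots,k$, let $x_l$ be the smallest index with $P_{x_l}\ge lh$. Minimize $\sum_az_a$ over $\mathbf z\ge0$, subject to the $k$ constraints $\sum_az_aN_a(x_l)\ge lh$. Every solution of $\mathcal P$ satisfies them. There are $O(n^m)$ columns, so an optimal basic solution is found in polynomial time. It has at most $k$ positive variables.

Given $x$, put $l=\lfloor P_x/h\rfloor$. If $l=0$, then (1) is trivial. Otherwise $x_l\le x$, and constraint $l$ implies (1). Finally, as long as two antichains of the support satisfy $a\le b$ coordinatewise, transfer the duration of $b$ to $a$. This preserves (1), because $N_a\ge N_b$. ■

### 3.2 Ordering the antichains

A *cut* is a pair $(i,x)$. It *separates* two vectors $a$ and $b$ if exactly one of $a_i,b_i$ is at most $x$. The next proof applies the reweighting method of Chazelle and Welzl [2]. Incomparability saves one dimension.

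**Lemma 3.2 (Ordering Lemma)** *A family of at most $k$ pairwise incomparable vectors of $\mathbf Z^m$ can be ordered in polynomial time so that each cut separates at most $\kappa=O(k^{(m-2)/(m-1)})$ pairs of consecutive vectors.*

**Proof.** It suffices to consider the at most $mk$ cuts $(i,a_i)$ with $a$ in the family. Give each of them weight $1$. While $s\ge2$ vectors remain, choose two of them for which the total weight of the separating cuts is minimal. Join them by an edge, double the weights of these cuts, and discard one of the two vectors. The edges form a spanning tree.

Let $\omega$ be the total weight before a step. We claim that the weight doubled in this step is $O(\omega s^{-1/(m-1)})$. This is clear if $s\le m$. Otherwise, let $\ell\ge1$ be the largest integer with $m\ell^{m-1}<s$, and let $\omega_i(a)$ be the weight of the cuts $(i,x)$ with $x<a_i$. Place each remaining vector $a$ in the cell of $\{0,\dots,\ell-1\}^m$ with coordinates
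$$\min\{\ell-1,\ \lfloor \ell\,\omega_i(a)/\omega\rfloor\},\qquad i=1,\dots,m.$$
By incomparability, a line of direction $(1,\dots,1)$ contains at most one occupied cell. At most $m\ell^{m-1}<s$ such lines meet the grid, so two vectors share a cell. The cuts separating them weigh at most $m\omega/\ell$, which proves the claim.

The final total weight is therefore at most $mk\exp(O(k^{(m-2)/(m-1)}))$. A cut separating the ends of $t$ edges has weight $2^t$, so $t=O(k^{(m-2)/(m-1)})$. List the vectors in depth-first order. The tree paths between consecutive vectors use each edge at most twice, hence the cut separates at most $2t$ consecutive pairs. ■

### 3.3 Filling the machines

Lay out the antichains in this order, with their durations, on an interval $[0,Z)$ with $Z\le Z^*$. Let $a_i(\tau)$ be coordinate $i$ of the antichain at time $\tau$, and put $a_i(\tau)=n+1$ for $\tau\ge Z$. Activity $j$ is *eligible* on machine $i$ at time $\tau$ if $a_i(\cdot)\le j$ throughout $[\tau,\tau+1)$.

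The machines are filled one after another, each from left to right. As soon as the machine is free and some unscheduled activity is eligible, the eligible unscheduled activity of smallest index is started. Only completion times and starting times of antichains need to be examined.

**Proposition 3.3** *The resulting partial schedule is feasible and ends by time $Z$. The activities left out have total processing time at most $h+2m(\kappa+1)$.*

**Proof.** An activity running on machine $i$ at time $\tau$ has index at least $a_i(\tau)$, so it requires at most $r_{a_i(\tau)}$ units. This gives the first claim.

Let $x$ be the largest index left out, and let $[s,t)$ be a maximal interval on which $a_i(\cdot)\le x$. Activity $x$ is eligible on machine $i$ throughout $[s,t-1]$. During that period the machine is never idle, and it starts only activities of index at most $x$. Hence it processes such activities throughout $[s+1,t-1]$.

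By Lemma 3.2, there are at most $\kappa+1$ of these maximal intervals per machine. By (1), their total length over all machines is at least $P_x-h$. So the scheduled activities of index at most $x$ have total processing time at least $P_x-h-2m(\kappa+1)$. All activities left out have index at most $x$, and the bound follows. ■

### 3.4 Complete algorithm

**Algorithm 1**

1. Apply Proposition 3.1 with $k=\lceil P_n^{1-\alpha}\rceil$.
2. Order the antichains by Lemma 3.2.
3. Fill the machines as in section 3.3.
4. Process the remaining activities one at a time after time $Z$.

**Proof of Theorem 2.1.** We have $h\le P_n^\alpha$. Since $1-\alpha=(m-1)/(2m-3)$, we also have $\kappa=O(P_n^\alpha)$. The result follows from Proposition 3.3 and $P_n\le mZ^*$. ■

**Remark** For $m=2$, sorting incomparable vectors by their first coordinate gives $\kappa\le1$. With $k=\lceil P_n\rceil$, the error is then bounded by a constant.

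## 4 Hard instances

### 4.1 A matching problem and a time grid

A *matching instance* consists of a set $X_0$ and two multisets $X_1,X_2$, each of $\nu\ge2$ integers, with $\sum X_1+\sum X_2=\sum X_0$. Let $U$ be the largest of their absolute values, and $\mu_i(x)$ the multiplicity of $x$ in $X_i$. A *solution* partitions these numbers into $\nu$ triples $(x_0,x_1,x_2)$, with $x_i\in X_i$ and $x_1+x_2=x_0$. A *fractional solution* gives nonnegative weights to such triples, so that each value $x$ of $X_i$ receives total weight $\mu_i(x)$.

Yu, Hoogeveen and Lenstra [17] proved the following problem NP-complete: given integers $v_1,\dots,v_\nu,e$ with $\sum_j v_j+\nu(\nu+1)=\nu e$, decide whether two permutations $\pi,\pi'$ of $\{1,\dots,\nu\}$ satisfy $v_j+\pi(j)+\pi'(j)=e$ for all $j$. This is the matching instance $X_0=\{-1,\dots,-\nu\}$, $X_1=\{v_j-e\}$, $X_2=\{1,\dots,\nu\}$. We may assume $U\le2\nu$ in this problem, since otherwise the answer is no.

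Fix an arbitrary matching instance. The activities will belong to *classes* $0,\dots,m-1$. For $i\ge3$, let $X_i$ consist of $\nu$ zeros. Put
$$\gamma=m^3\,m!,\qquad B=4\gamma\nu,\qquad A_0=0,\qquad A_i=1+(2m\nu B+i)\,m!\quad(1\le i<m).$$
The numbers $A_1,\dots,A_{m-1}$ are pairwise coprime. Indeed, a prime dividing two of them divides their difference, hence divides $m!$, which is impossible. Let $\Pi$ be their product.

The *stages* of class $i\ge1$ are the intervals $[(l-1)/A_i,\ l/A_i]$, for $l=1,\dots,A_i$. Their endpoints, called *grid points*, together divide $[0,1]$ into $M=1+\sum_{i\ge1}(A_i-1)$ intervals. These are the stages of class $0$, also called *slots*. Their lengths are multiples of $1/\Pi$.

Let $D=\sum_{0\le i<j<m}(A_j-A_i)$. Direct computation gives $D=M+m-2+\binom m3m!$, hence
$$D+2m^2\le M+\gamma.\tag{2}$$
Since $A_1>2B(A_{m-1}-A_1)$, we also have
$$\frac l{A_{m-1}}<\dots<\frac l{A_1}<\frac{l+1}{A_{m-1}}\qquad(1\le l\le2B).\tag{3}$$

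### 4.2 The activities

Let $Q\ge2$ be an integer. Behrend's construction [1] gives, in time polynomial in $Q$, a set $\mathcal B\subseteq\{0,\dots,Q-1\}$ of size at least $Qe^{-O(\sqrt{\log Q})}$ in which
$$b_1+\dots+b_m=mb\quad\text{implies}\quad b_1=\dots=b_m=b.\tag{4}$$
To recall it, take $d=\lceil\sqrt{\log Q}\rceil$ and $t=\lfloor Q^{1/d}/m\rfloor$, for $Q$ large. Among the numbers written in base $mt$ with $d$ digits smaller than $t$, keep those with the most frequent sum of squared digits. No carry occurs in (4), and strict convexity gives the implication. Such sets have been used in packing reductions before, for instance in [9].

A *copy* is a vector $c\in\mathcal B^{m-1}$. There are $q=|\mathcal B|^{m-1}$ copies. With $e_i$ the unit vectors of $\mathbf Z^{m-1}$, define
$$F(0,c)=-mc,\qquad F(i,c)=c+c_ie_i\quad(i\ge1).$$

A *type* is a tuple $u=(i,J,x,c)$, where $i$ is a class, $J$ is a stage of class $i$, $x$ is a value of $X_i$ and $c$ is a copy. Its *fine label* consists of the first $m-2$ coordinates of $F(i,c)$. Its *coarse label* is the concatenation of four parts:

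1. the unit vector of $\mathbf Z^m$ indicating the class;
2. the vector $le_i$ if $J$ is the $l$-th stage of class $i\ge1$, and the vector $-\sum_jl_je_j$ if $i=0$ and $J$ lies in the $l_j$-th stage of each class $j\ge1$;
3. the number $x$ if $i\ge1$, and $-x$ if $i=0$;
4. the sum of all coordinates of $F(i,c)$.

The *target* is the vector with first part $(1,\dots,1)$ and all other parts zero.

Labels are encoded as integers. If coordinate $d$ of the labels is bounded in absolute value by $V_d\ge1$, use the linear map $y\mapsto\sum_dy_d\prod_{d'<d}(2mV_{d'}+1)$. It is injective on integer vectors with $|y_d|\le mV_d$, and in particular on sums of at most $m$ labels. Let $w(u)$ and $w^*$ encode the coarse label and the target, and let $f(u)$ encode the fine label. We can choose positive integers $W$ and $g$, with $g$ a multiple of $\Pi$, such that
$$|w(u)|,\,|w^*|\le W\le(\nu U)^{O(1)}Q,\qquad |f(u)|\le g\le\nu^{O(1)}Q^{m-2}.\tag{5}$$

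The requirements and the capacity are
$$r(u)=4m^2g\,(3mW+w(u))+f(u),\qquad R=4m^2g\,(3m^2W+w^*).$$
Every activity of class $i$ has processing time $1/(g+A_i)$. There are $\mu_i(x)|J|(g+A_i)$ activities of type $(i,J,x,c)$. This number is an integer because $\Pi$ divides $g$, and their total processing time is $\mu_i(x)|J|$. Until section 4.5 we keep this time scale, in which $p_{\max}=1/g$.

**Definition 1 (pattern)** *A pattern is a set of $m$ types $(i,J_i,x_i,c)$, one of each class and all of the same copy, such that $J_0\subseteq J_i$ for all $i$ and $x_1+x_2=x_0$.*

**Lemma 4.1 (Pattern Lemma)**

*i) Every requirement lies in $(R/(m+1),R]$.*

*ii) A multiset of types has total requirement $R$ if and only if it is a pattern.*

*iii) If two sets of at most $m$ types have total requirements differing by at most $m^2g$, their coarse labels have the same sum.*

*iv) Two patterns with the same coarse label in every class are equal.*

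**Proof.** Item i) follows directly from the formulas and (5). A multiset $S$ of at most $m$ types has total requirement
$$4m^2g\,(3mW|S|+w(S))+f(S),\qquad |w(S)|\le mW,\quad |f(S)|\le mg.$$
If two numbers of this form differ by at most $m^2g$, their bracketed terms agree, since $m^2g+2mg<4m^2g$. Then $|S|$ and $w(S)$ agree, since $2mW<3mW$. This proves iii).

The capacity has the same form. With i), it follows that a multiset $S$ has requirement $R$ exactly when $|S|=m$, its coarse labels sum to the target, and its fine labels sum to zero. The first three coarse parts say that there is one type of each class, that $J_0\subseteq J_i$ for all $i$, and that $x_1+x_2=x_0$. Write $c^i$ for the copy used in class $i$. The fourth part and the fine labels together say that $\sum_iF(i,c^i)=0$, that is,
$$c^1_d+\dots+c^{m-1}_d+c^d_d=m\,c^0_d\qquad(1\le d<m).$$
By (4), this holds exactly when all copies coincide. This proves ii).

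For iv), the coarse labels determine the stages and the values. The label of class $0$ gives $\sum_dc_d$, and that of class $i\ge1$ then gives $c_i$. ■

**Proposition 4.2** *The area bound is $q\nu$. If the matching instance has a solution, then $C^*=q\nu$. If it has a fractional solution, then $Z^*=q\nu$.*

**Proof.** To a copy $c$ and any triple $(x_0,x_1,x_2)$, associate a timetable of length $1$: during each stage $J$ of class $i$, one machine processes $|J|(g+A_i)$ activities of type $(i,J,x_i,c)$. Here $x_i=0$ for $i\ge3$. The resource use is constantly $R+\theta(x_1+x_2-x_0)$, where $\theta$ depends only on the encoding.

Partition the numbers of the instance arbitrarily into $\nu$ triples, and concatenate the timetables for all triples and copies. Every activity is processed once. The quantities $x_1+x_2-x_0$ sum to zero, so the total area is $Rq\nu$. If the partition is a solution, this schedule is feasible.

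For a fractional solution, scale the length of each timetable by the weight of its triple. Each type receives exactly its total processing time, during which its activities are processed one after another, with preemption. ■

### 4.3 Phases of a non-preemptive schedule

Fix a non-preemptive schedule of makespan $C$. By scanning the starting times, assign to each activity particular resource units, which it keeps until its completion. The *loss* of a time interval is the integral over it of the number of free units. The loss of $[0,C]$ is $R(C-q\nu)$.

A *run* is a maximal interval during which the types in process form one and the same pattern. A *transition* is the interval, possibly a single point, between two successive runs. Outside the runs at least one unit is free, by Lemma 4.1. So time spent outside the runs is at most the loss incurred there.

Define the *phase* of a resource unit at time $\tau$, in $\mathbf R/\mathbf Z$. It is $(\tau-s_j)/p_j-g\tau$ if the unit is held by an activity $j$ started at time $s_j$, and $-g\tau$ if the unit is free. The two expressions agree modulo $1$ when $j$ starts and when it ends, so the phase is continuous. Its slope is $A_i$ while the unit serves class $i$, and $-g$ while it is free.

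During a run, let $\psi_i(\tau)$ be the common phase of the units serving class $i$. It is continuous with slope $A_i$, and we extend it to the ends of the run by continuity. Let $\|\cdot\|$ denote the distance to the nearest integer, and put $K=2m(A_{m-1}+1)$.

**Lemma 4.3 (Transition Lemma)** *Consider a transition of loss $\lambda$, with phases $\psi_i^-$ at the end of the earlier run and $\psi_i^+$ at the start of the later one.*

*i) For every class $i$, $\|\psi_i^+-\psi_i^-\|\le K\lambda$.*

*ii) If the two runs have different patterns, then $\|\psi_i^--\psi_j^-\|\le K\lambda$ for some $i\ne j$.*

**Proof.** Form a bipartite graph. One side consists of the $m$ activities in process just before the transition, and the other of the $m$ activities in process just after it. Join two activities on opposite sides if they have at least $g$ units in common.

For each edge, one of the common units is free for at most $\lambda/g$ time during the transition. The transition lasts at most $\lambda$, so the phase of this unit changes by at most $A_{m-1}\lambda+\lambda$. Hence, within a connected component, any two phases differ by at most $K\lambda$.

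All $R$ units are in use on both sides, and a non-adjacent pair shares fewer than $g$ units. So the total requirements of the two sides of a component differ by at most $m^2g$. By Lemma 4.1 iii), their coarse labels have the same sum. In particular, they contain the same classes, which proves i).

If every component contains only one class, the two patterns are equal by Lemma 4.1 iv). Otherwise some component contains two classes, which proves ii). ■

### 4.4 Counting the patterns

**Lemma 4.4 (Counting Lemma)** *Let $0<\rho\le1/(6K)$, and suppose that the total loss is at most $\rho q$. Put $H=q\nu(M+\gamma)$. There is a family $\mathcal F$ of at most $H$ patterns such that, except during a total time of at most $7K\rho H$, the types in process in $[0,C]$ form a pattern of $\mathcal F$.*

**Proof.** Scan the transitions in order. Whenever their accumulated loss exceeds $\rho$, break the sequence of runs at the current transition and reset the count. This gives at most $q+1\le2q$ blocks of runs. The transitions internal to a block have total loss at most $\rho$.

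Within a block, concatenate the runs into an interval $[0,\ell]$. Fix classes $i<j$. By Lemma 4.3 i), $\psi_j-\psi_i$ stays within $2K\rho$, modulo $1$, of an affine function $L_{ij}$ of slope $A_j-A_i\ge1$. The points where $\|L_{ij}\|\le3K\rho$ form at most $(A_j-A_i)\ell+2$ intervals, each of length at most $6K\rho$. Call these intervals *critical*.

By Lemma 4.3 ii), every change of pattern inside the block occurs in a critical interval of some pair. The block has at most $D\ell+m(m-1)$ critical intervals. Removing them leaves at most $D\ell+m^2$ pieces, on each of which the pattern is constant. Put these patterns in $\mathcal F$.

The runs have total length at most the area bound $q\nu$. By (2), the total number of pieces and the total number of critical intervals are each at most $Dq\nu+2m^2q\le H$. The time outside the pieces is at most $\rho q+6K\rho H\le7K\rho H$. ■

Given such a family $\mathcal F$, the *residue* of a type is the amount of its processing done at times when the types in process do not form a pattern of $\mathcal F$. A copy is *regular* if the residues of its types sum to less than $1/\Pi$.

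**Lemma 4.5 (Excess Lemma)** *If the matching instance has no solution, every regular copy has at least $\nu M+B$ patterns in $\mathcal F$.*

**Proof.** Fix a regular copy $c$. It has $\nu M$ types of class $0$, each of total processing time at least $1/\Pi$. So each of them belongs to a pattern of $\mathcal F$, and each pattern contains only one of them.

Consider the $B$ windows $[(l-1)/A_1,\ (l+1)/A_1]$, for $l=1,3,\dots,2B-1$. No slot lies in two windows. It suffices to show that, for each window, some type of class $0$ with its slot in the window belongs to two patterns of $\mathcal F$. Suppose that this fails for the window of index $l$. Each of its slots then has exactly $\nu$ patterns, one per element of $X_0$.

By (3), $S=[l/A_2,\ l/A_1]$ is a slot. Fix $i\in\{1,2\}$, and let $J$ be the stage of class $i$ containing $S$. Again by (3), $J$ lies in the window. Let $t_0<\dots<t_d$ be the grid points of $J$. The interior ones have the form $l'/A_j$, with $1\le l'\le2B$, $j\ne i$, and a different $j$ for each point.

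Fix a value $x$ of $X_i$. Let $n_s$ be the number of patterns of the slot $[t_{s-1},t_s]$ that contain the type $(i,J,x,c)$. Each of these patterns is in use for the length of its slot, minus the residue of its type of class $0$. Together, over all $s$, they are in use for $\mu_i(x)|J|$, minus the residue of $(i,J,x,c)$. By regularity, the number
$$\sum_{s=1}^d\big(n_s-\mu_i(x)\big)(t_s-t_{s-1})$$
is smaller than $1/\Pi$ in absolute value. It is a multiple of $1/\Pi$, so it is zero.

Let $t_s=l'/A_j$ be an interior point. Multiply the above sum by $\Pi$ and reduce modulo $A_j$. By coprimality, $A_j$ divides $(n_s-n_{s+1})l'$. But $|n_s-n_{s+1}|\,l'\le2\nu B<A_j$, so $n_s=n_{s+1}$. All the $n_s$ are therefore equal, and since the sum vanishes, they equal $\mu_i(x)$.

This holds for $i=1,2$ and every $x$. Hence the $\nu$ patterns of the slot $S$ give a solution of the matching instance, a contradiction. ■

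**Proposition 4.6** *If the matching instance has no solution, then $C^*>q\nu+\rho q/R$, where*
$$1/\rho=14\,mK\nu M(M+\gamma)\,\Pi=\nu^{O(1)}.$$

**Proof.** Otherwise some schedule has total loss at most $\rho q$, and Lemma 4.4 applies. At most $m$ activities run at once, so all residues sum to at most $7mK\rho H=q/(2M\Pi)$. Hence at most $q/(2M)$ copies are not regular. By Lemma 4.5 and $B=4\gamma\nu$,
$$|\mathcal F|\ \ge\ q\nu\Big(1-\frac1{2M}\Big)(M+4\gamma)\ \ge\ q\nu\Big(M+2\gamma-\frac12\Big)\ >\ H,$$
a contradiction. ■

### 4.5 Proofs of the lower bounds

Multiply all times by $g$, so that $p_{\max}=1$. By (5), the area bound becomes
$$T=q\nu g\le\nu^{O(1)}Q^{2m-3}.\tag{6}$$
We have $R/g=O(W)$ and $q\ge Q^{m-1}e^{-O(\sqrt{\log Q})}$. So, if the matching instance has no solution, Proposition 4.6 gives
$$C^*-T>\frac{\rho qg}R\ge(\nu U)^{-O(1)}\,Q^{m-2}\,e^{-O(\sqrt{\log Q})}.\tag{7}$$

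**Proof of Theorem 2.2.** Take $\nu=8$ and
$$X_0=X_2=\{0,100,200,210,220,221,222,111\},$$
$$X_1=\{0,0,0,0,100,10,1,-111\}.$$
Read the first list cyclically. Adding a nonzero element of $X_1$ to one of its members gives either the next member or a number outside the list. A solution would be a permutation of the list that fixes four members and moves each of the others to its successor. This is impossible.

On the other hand, give weight $1/2$ to each of the eight triples $(x,0,x)$ and to each of the eight steps of the cycle. Every nonzero element of $X_1$ occurs in two steps, so this is a fractional solution. Thus $Z^*=T$ by Proposition 4.2. Let $Q$ tend to infinity. Then $\log T=\Theta(\log Q)$, and (6) and (7) give the theorem. ■

**Proof of Theorem 2.3.** Start from a matching instance with $U\le2\nu$, and take $Q=\nu^b$ for a constant integer $b$. The construction takes polynomial time. After clearing the $m$ denominators of the processing times, all numbers are polynomially bounded integers.

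If there is a solution, then $C^*=T$ by Proposition 4.2. Otherwise, (6) and (7) give
$$\frac{C^*-T}{T^{\alpha-\eta}}\ \ge\ \nu^{-O(1)}\,Q^{\eta(2m-3)}\,e^{-O(\sqrt{\log Q})}.$$
The hidden constants do not depend on $b$. For $b$ large enough, this ratio exceeds $1$ for all $\nu\ge2$, and $T\ge q$ exceeds any prescribed constant. ■

## 5 Concluding remarks

For independent activities with one resource and a fixed number $m\ge3$ of machines, the worst-case cost of making the antichains consecutive has exponent exactly $(m-2)/(2m-3)$. A suitable ordering of a basic solution, followed by greedy filling, attains this exponent. Unless P = NP, no polynomial method attains a smaller one, whatever relaxation it uses. The guarantee of Theorem 2.1 also applies when only some activities may be preempted, as in [3], since that optimum lies between $Z^*$ and $C^*$.

A factor $e^{O(\sqrt{\log Z^*})}$, due to Behrend's sets, remains between Theorems 2.1 and 2.2. We do not know which of the two bounds is closer to the truth. The algorithm does not handle precedence constraints, and it would be interesting to find classes of precedence graphs for which the Ordering Lemma has an analogue.
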